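# A Sharp Threshold for Acceleration via Polyak's Momentum: How Much May the Tangent Kernel Drift?

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs for wide neural networks rest on the tangent kernel staying close to a fixed matrix. For gradient descent on a smooth loss, a drift of half the least eigenvalue $\lambda$ is harmless. For Polyak's momentum, Wang, Lin and Abernethy (2021) obtained an accelerated rate by bounding the drift together with further, architecture-specific, remainder terms. We determine when a bound on the drift is enough by itself.

Suppose that the kernel stays within $\epsilon\lambda$ of a matrix with condition number $\kappa$. We show that the best speed-up over gradient descent available to any deterministic gradient method is
$$\min\{\sqrt\kappa,\ \exp(\Theta(1/\sqrt\epsilon))\}$$
up to constant factors, and that Polyak's momentum attains it. Acceleration therefore has a threshold at $\epsilon\asymp1/\log^2\kappa$. Below a small multiple of this value, the tuning of Wang et al. accelerates on every model with a smooth loss. Above a large multiple, every deterministic gradient method needs $\kappa^{0.99}$ iterations in the worst case, and there is a three-parameter model on which their tuning never converges.

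## 1 Introduction

Polyak's momentum (Polyak, 1964) is a standard tool for training neural networks. Given a step size $\eta$, a momentum parameter $\beta$ and $w_{-1}=w_0$, it iterates
$$w_{t+1}=w_t-\eta\nabla\ell(w_t)+\beta(w_t-w_{t-1}).\tag{1}$$
On quadratics it reduces the iteration count from order $\kappa$ to order $\sqrt\kappa$. Beyond quadratics the picture is mixed. The method can cycle on smooth strongly convex functions (Lessard et al., 2016), and no constant tuning accelerates on that whole class (Goujaud et al., 2023). Positive results are known locally (Kassing and Weissmann, 2024) and under structural assumptions (Wang et al., 2022).

Wang, Lin and Abernethy (2021) proved acceleration for a wide ReLU network and a deep linear network. They write the dynamics of the residual vector $\xi_t$ as
$$\xi_{t+1}=(I-\eta H_0)\xi_t+\beta(\xi_t-\xi_{t-1})+\underbrace{\eta(H_0-H_t)\xi_t}_{\text{drift}}+\text{remainder},\tag{2}$$
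where $H_t$ is the tangent kernel matrix at iteration $t$. Their meta theorem gives acceleration once the last two terms are small. They keep $\|H_t-H_0\|_2$ below $O(\lambda/\sqrt\kappa)$ for the ReLU network and below $\lambda/80$ for the linear network. In each case the remainder needs a separate calculation.

Gradient descent on a smooth loss needs no such calculation, because a drift below $\lambda/2$ already implies its linear rate. This suggests a way to strengthen the framework. *Does a bound on the drift alone imply acceleration, and how small must the bound be?*

One might expect a small constant fraction of $\lambda$ to suffice. The drift term in (2) is harmless at that size. Moreover, a model whose kernel is exactly constant is affine in its parameters (Liu et al., 2020), so the remainder vanishes when the drift does. We show that this expectation is false. With drift $\epsilon\lambda$, the slope of a model can turn by an angle of order $\sqrt\epsilon$ each time the length scale doubles. About $\log\kappa$ doublings separate the length of a gradient step from the distance to a solution. The quantity that decides acceleration is therefore $\sqrt\epsilon\log\kappa$.

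The closest lower bound is due to Yue et al. (2023). They show that gradient descent is optimal among deterministic first-order methods under the Polyak–Łojasiewicz (PL) inequality, which a lower bound on the kernel implies (Liu et al., 2022). Yudin and Gasnikov (2026) give lower bounds for Gauss–Newton-type methods on nonlinear systems. Hermant (2026) recovers acceleration under PL by assuming that gradients point towards a minimizer. To our knowledge, no earlier lower bound applies to a nearly constant kernel, and no earlier upper bound derives acceleration from that property and smoothness alone.

Our contributions are as follows.

- We show that a drift of $\delta$ forces a model to be affine up to second differences of order $\sqrt\delta$, in every dimension (Theorem 2). We deduce that Polyak's momentum accelerates when $\epsilon\le c/\log^2\kappa$ (Theorem 5).
- We show that every deterministic gradient method needs $\kappa\exp(-O(1/\sqrt\epsilon))$ iterations (Theorem 6). This matches the upper bound for every $\epsilon\le1/2$ (Corollary 2).
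- We show that Polyak's momentum can fail to converge once its parameters aim at a larger speed-up (Theorem 7).

Our examples are synthetic models. They limit what can be deduced from the kernel, and they do not contradict the theorems of Wang et al. for their two networks.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the spectral norm. The letters $c,C$ denote positive absolute constants, which we have not optimized.

### 2.1 Settings and Assumptions

A *model* is a $C^1$ map $F:\mathbb R^p\to\mathbb R^n$ that sends parameters to residuals. Its Jacobian is $J(w)$, its tangent kernel is $H(w):=J(w)J(w)^\top$, and its loss is $\ell(w):=\frac12\|F(w)\|^2$. We write $\xi_t:=F(w_t)$.

Fix $\kappa\ge2$ and $0<\epsilon\le\frac12$, and let $\lambda:=1/\kappa$. The class $\mathcal M(\kappa,\epsilon)$ consists of the models, in any dimensions, that satisfy the following.

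**(A1)** There is a symmetric $\bar H\succeq\lambda I$ with $\|H(w)-\bar H\|_2\le\epsilon\lambda$ for all $w$.

**(A2)** $H(w)\preceq I$ for all $w$, and $\nabla\ell$ is $1$-Lipschitz.

In particular, $F$ is $1$-Lipschitz and $H(w)\succeq\frac\lambda2I$. In these units the tuning of Wang et al. (2021, Corollary 1) is
$$\eta=1,\qquad\beta=\Big(1-\frac1{2\sqrt\kappa}\Big)^2.\tag{3}$$

As in Yue et al. (2023), a *deterministic gradient method* chooses $w_t$ as an arbitrary function of $\nabla\ell(w_0),\dots,\nabla\ell(w_{t-1})$. It may know $\kappa$, $\epsilon$ and $p$. Examples include Polyak's and Nesterov's methods with any schedule, gradient-based restarts, Adam, and Barzilai–Borwein steps. The class $\mathcal M(\kappa,\epsilon)$ is invariant under translations, so we take $w_0=0$ in the lower bounds.

### 2.2 Prior results

**Theorem 1.**

*(a) (Polyak, 1963; Liu et al., 2022) On $\mathcal M(\kappa,\epsilon)$, gradient descent with $\eta=1$ has $\ell(w_t)\le(1-\frac1{2\kappa})^t\ell(w_0)$.*

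*(b) (Nemirovski and Yudin, 1983) For every deterministic gradient method and every $t$, there is a quadratic in sufficiently high dimension, with Hessian $\lambda I\preceq\Gamma\preceq I$ and minimizer $w_*$, on which*
$$\|w_t-w_*\|\ge c\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^t\|w_0-w_*\|.$$

The complexity of $\mathcal M(\kappa,\epsilon)$ thus lies between $\sqrt\kappa$ and $\kappa$. Our aim is to locate it.

## 3 Modular Analysis

This section gives two geometric results that do not refer to any algorithm. The first limits how much a model with small drift can bend. The second shows that this much bending is possible. A meta theorem then turns the second result into hard instances.

### 3.1 A key theorem for bounding second differences

**Theorem 2.** *Under (A1), for all $w,v\in\mathbb R^p$,*
$$\|F(w+v)+F(w-v)-2F(w)\|\le2\sqrt{2\epsilon\lambda}\,\|v\|.$$

This makes the linearity statement of Liu et al. (2020) quantitative. The proof adapts the classical comparison with cones for the eikonal equation (see Caffarelli and Crandall, 2010).

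*Proof.* Let $\delta=\epsilon\lambda$. Fix a unit vector $z$ and let $f=\langle z,F\rangle$. Then $a\le\|\nabla f\|\le b$ everywhere, where $a^2=z^\top\bar Hz-\delta>0$ and $b^2=a^2+2\delta$.

The field $\nabla f/\|\nabla f\|$ is continuous and bounded. By Peano's theorem we can follow it from $w$ for any time $R$. This gives $u$ with $\|u\|\le R$ and $f(w+u)\ge f(w)+aR$. Since $f$ is $b$-Lipschitz,
$$f(w\pm v)\ge f(w)+aR-b\|u\mp v\|.$$
By the parallelogram law, the mean of $\|u-v\|$ and $\|u+v\|$ is at most $\sqrt{R^2+\|v\|^2}$. Taking $R=a\|v\|/\sqrt{2\delta}$ gives
$$\tfrac12\big(f(w+v)+f(w-v)\big)-f(w)\ge aR-b\sqrt{R^2+\|v\|^2}=-\sqrt{2\delta}\,\|v\|.$$
This holds for every unit $z$, which proves the claim. ∎

Define the remainder
$$\rho(w,v):=\langle F(w),F(w+v)-F(w)\rangle-\langle\nabla\ell(w),v\rangle.$$
It vanishes for affine models. In general,
$$\ell(w+v)=\ell(w)+\langle\nabla\ell(w),v\rangle+\tfrac12\|F(w+v)-F(w)\|^2+\rho(w,v).\tag{4}$$

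**Corollary 1.** *For $F\in\mathcal M(\kappa,\epsilon)$ and every integer $j\ge0$,*
$$|\rho(w,v)|\le2^{-j}\|v\|^2+j\sqrt{2\epsilon\lambda}\,\|F(w)\|\,\|v\|.$$

*Proof.* We use the dyadic argument of Zygmund (1945). Theorem 2 at the midpoint $w+v/2$ gives
$$|\rho(w,v)-2\rho(w,v/2)|\le\sqrt{2\epsilon\lambda}\,\|F(w)\|\,\|v\|.$$
By telescoping, $|\rho(w,v)-2^j\rho(w,2^{-j}v)|$ is at most $j$ times the right-hand side. Finally, (4) and (A2) give $|\rho(w,u)|\le\|u\|^2$ for every $u$. ∎

### 3.2 A key theorem for steering the gradient

Call $Q\subset\mathbb R$ *$(N,L)$-sparse* if every closed interval of length $L$ contains at most $1000^{-N}L$ points of $Q$. The set may be infinite, and its points may be arbitrarily close together.

**Theorem 3.** *There is an absolute constant $B\ge1$ with the following property. Let $N\ge2$ be an integer, let $L>0$, and let $Q$ be $(N,L)$-sparse. Then there is a smooth $\psi:\mathbb R^2\to\mathbb R$ such that*

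1. *$\big|\|\nabla\psi\|^2-1\big|\le200/N^2$ and $\|\nabla^2\psi\|_2\le B$ everywhere;*
2. *$\nabla\psi=(1,0)$ and $|\psi|\le L$ on an open set containing $Q\times\{0\}$;*
3. *$\psi(x_1,x_2)=x_2$ wherever $|\psi|>L$.*

At large scales $\psi$ slopes vertically. On $Q\times\{0\}$ its gradient is horizontal, although the length of the gradient hardly changes anywhere. The proof, in Appendix A, turns the gradient in $N$ stages. Each stage uses thin ellipses aligned with the current gradient, which makes the error $1/N^2$ rather than $1/N$.

The slow rotation of near-isometries across scales goes back to John (1961). Changing a derivative on a small set by successive perturbations is an idea from the differentiability theory of Lipschitz functions (Alberti et al., 2010).

### 3.3 Meta theorem

From now on, let
$$N:=\lceil20/\sqrt\epsilon\rceil,\qquad L:=\frac{\epsilon\kappa}{20B},\qquad\ell^\circ(x_0,x_1,x_2):=\tfrac12x_0^2+\frac{x_1}B.\tag{5}$$
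The function $\ell^\circ$ is a decoy. A method will see its gradients and learn nothing about the useful direction $x_2$. Fixing an oracle's answers in advance is a known device against deterministic methods (see Jordan et al., 2023).

**Theorem 4.** *(Meta theorem) Let $Q\ni0$ be $(N,L)$-sparse. There is a model $F:\mathbb R^3\to\mathbb R^2$ in $\mathcal M(\kappa,\epsilon)$, with $\bar H=\mathrm{diag}(1,\lambda)$, such that every $x\in\mathbb R\times Q\times\{0\}$ satisfies*
$$\nabla\ell=\nabla\ell^\circ\ \text{ near }x,\qquad\|F(x)\|\ge0.9\,\|F(0)\|.$$

*Proof.* Take $\psi$ from Theorem 3 and let $D=\kappa/B$, so that $L=\epsilon D/20$. Define $\chi(s)=\sqrt{D^2+2Ds}$ on $[-2L,2L]$, and extend it affinely to a $C^1$ function on $\mathbb R$. On that interval $\chi'(s)^2=(1+2s/D)^{-1}$ and $|2s/D|\le\epsilon/5$. Hence $|\chi'^2-1|\le\epsilon/4$ everywhere. Set
$$F(x):=\big(x_0,\ \sqrt\lambda\,\chi(\psi(x_1,x_2))\big).$$

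The kernel is $\mathrm{diag}\big(1,\ \lambda\chi'(\psi)^2\|\nabla\psi\|^2\big)$. Since $200/N^2\le\epsilon/2$, its second entry lies in $[(1-\epsilon)\lambda,(1+\epsilon)\lambda]$. This gives (A1) and $H\preceq I$.

On the open set $\{|\psi|<2L\}$ we have
$$\ell=\tfrac12x_0^2+\tfrac\lambda2D^2+\psi/B,\tag{6}$$
whose Hessian has norm at most $1$. On the open set $\{|\psi|>L\}$ we have $\nabla\ell=(x_0,0,\lambda\chi(x_2)\chi'(x_2))$. The function $\lambda\chi\chi'$ is continuous and piecewise affine, with slopes in $[0,1]$. The two open sets cover $\mathbb R^3$, so $\nabla\ell$ is locally, and hence globally, $1$-Lipschitz.

Near $x\in\mathbb R\times Q\times\{0\}$, equation (6) and property 2 give $\nabla\ell=\nabla\ell^\circ$. They also give
$$\ell(x)-\tfrac12x_0^2\in\tfrac\lambda2D^2\,\big[1-\tfrac\epsilon{10},\,1+\tfrac\epsilon{10}\big].\tag{7}$$
Applying (7) at $x$ and at $0$ yields $\ell(x)\ge0.81\,\ell(0)$. ∎

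**Remark:** The coordinate $x_0$ only fixes the largest eigenvalue. The difficulty comes from curvature of the second output, which the kernel does not record.

## 4 Main results

### 4.1 Acceleration under a small drift

**Theorem 5.** *Let $F\in\mathcal M(\kappa,\epsilon)$ and $\eta=1$. Suppose that $\gamma:=1-\beta$ satisfies*
$$\frac1{2\sqrt\kappa}\le\gamma\le\frac18,\qquad\sqrt\epsilon\,\log_2\frac1\gamma\le10^{-6}.$$
*Then, from any $w_0$ and for all $t$, Polyak's momentum has*
$$\|\xi_t\|\le3\exp\Big(-\frac{10^{-8}\,t}{\gamma\kappa}\Big)\|\xi_0\|.$$
*In particular, if $\kappa\ge64$ and $\epsilon\le10^{-12}/\log_2^2\kappa$, then the tuning (3) has $\|\xi_t\|\le3e^{-10^{-8}t/\sqrt\kappa}\|\xi_0\|$.*

The theorem assumes nothing about the remainder in (2) or about second derivatives of $F$. It does require a $C^1$ model, so it does not cover ReLU activations. The proof is in Appendix B.

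### 4.2 A lower bound for all deterministic gradient methods

**Theorem 6.** *There is an absolute constant $C$ such that the following holds. Let $1\le T\le\kappa e^{-C/\sqrt\epsilon}$ and $p\ge T+3$. For every deterministic gradient method on $\mathbb R^p$ there is a model $F:\mathbb R^p\to\mathbb R^2$ in $\mathcal M(\kappa,\epsilon)$ on which*
$$\|\xi_t\|\ge0.9\,\|\xi_0\|\qquad\text{for all }t\le T.$$

For any fixed $\epsilon$, including the value $1/80$ used by Wang et al., no such method beats gradient descent by a factor that grows with $\kappa$. At that level of drift, their separate control of the remainder cannot be omitted. The bound is still $\kappa^{0.99}$ when $\epsilon=(100C/\log\kappa)^2$. The proof is in Appendix C.

### 4.3 Non-convergence of Polyak's momentum

**Theorem 7.** *There is an absolute constant $C$ such that the following holds. Let $\eta>0$ and $0\le\beta<1$ satisfy*
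$$\min\Big\{\kappa,\ \eta\kappa,\ \frac\eta{1-\beta}\Big\}\ge e^{C/\sqrt\epsilon}.$$
*Then there is a model $F:\mathbb R^3\to\mathbb R^2$ in $\mathcal M(\kappa,\epsilon)$ on which Polyak's momentum has $\|\xi_t\|\ge0.9\,\|\xi_0\|>0$ for every $t\ge0$. This applies to the tuning (3) whenever $\epsilon\ge(2C/\log\kappa)^2$.*

The condition on $\sqrt\epsilon\log_2(1/\gamma)$ in Theorem 5 is therefore necessary, up to its constant, even for convergence. Gradient descent converges linearly on the same model by Theorem 1(a). The proof is in Appendix C.

### 4.4 The optimal speed-up

Let $T^*(\kappa,\epsilon)$ be the least $T$ for which some deterministic gradient method guarantees $\|\xi_T\|\le\frac12\|\xi_0\|$ on all of $\mathcal M(\kappa,\epsilon)$.

**Corollary 2.** *For all $\kappa\ge2$ and $0<\epsilon\le\frac12$,*
$$c\big(\sqrt\kappa+\kappa e^{-C/\sqrt\epsilon}\big)\le T^*(\kappa,\epsilon)\le C\big(\sqrt\kappa+\kappa e^{-c/\sqrt\epsilon}\big).$$
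*The upper bound is attained by (1) with constant parameters.*

The proof is in Appendix D.

## 5 Conclusion

A nearly constant tangent kernel explains the acceleration of Polyak's momentum up to a drift of order $\lambda/\log^2\kappa$. Beyond that order, the kernel alone cannot justify acceleration for any deterministic gradient method, and additional information about the model is needed. Our lower bound does not cover randomized methods or methods that use exact loss values. Whether they tolerate a larger drift remains open.

## A Proof of Theorem 3

In this appendix $N$ and $L$ are arbitrary, as in the theorem. We first prove a lemma that performs one stage.

Fix a line $\Lambda\subset\mathbb R^2$ and a length $L'$. A *system* is a countable family of open discs centered on $\Lambda$, each of radius at least $1$. Its *load* is the supremum, over closed segments of $\Lambda$ of length $L'$, of the sum of the radii of the discs centered in the segment.

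**Lemma 1.** *Suppose that a system has load at most $S\le L'/100$, and let $a\in\mathbb R^2$ with $\|a\|\le1$. There is a smooth $\omega:\mathbb R^2\to\mathbb R$ such that*

- *$\nabla\omega=a$ on every disc of the system;*
- *$|\omega|\le270S$, $\|\nabla\omega\|\le3$ and $\|\nabla^2\omega\|_2\le C_1$, where $C_1\ge1$ is absolute;*
- *the support of $\omega$ is covered by a system of load at most $210S$.*

*Proof.* Let the discs have centers $c_j$ and radii $r_j$. Let $\mu$ place mass $2r_j$ at $c_j$, and let $m(x,r)$ be the mass of the closed disc with center $x$ and radius $r$. The intersection of that disc with $\Lambda$ is covered by at most $1+2r/L'$ segments of length $L'$. Hence $m(x,r)\le2S+r/25$, and so
$$m(x,r)\ge r/5\quad\Longrightarrow\quad r\le12.5\,S.\tag{8}$$
Let $G:=\{z:\ m(z,r)\le r/5\text{ for all }r\ge0\}$. By (8), it contains every point at distance more than $12.5S$ from $\Lambda$.

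*Step 1: the function.* For $z\in G$, let
$$Z_z:=\bigcup_j\big(\|z-c_j\|-2r_j,\ \|z-c_j\|+2r_j\big).$$
The definition of $G$ gives $2r_j\le\|z-c_j\|/5$. If the $j$th interval meets $[0,r]$, it follows that $\|z-c_j\|\le5r/4$. Therefore $Z_z\cap[0,r]$ has length at most $2m(z,5r/4)\le r/2$.

Let $D_z(x)$ be the length of $[0,\|x-z\|]\setminus Z_z$. This function is $1$-Lipschitz, vanishes at $z$, and satisfies $D_z(x)\ge\|x-z\|/2$. It is constant on each doubled disc $\{\|x-c_j\|<2r_j\}$. Following the extension formula of McShane (1934), put
$$q(x):=\inf_{z\in G}\big(\langle a,z\rangle+2D_z(x)\big).$$
Then $q(x)\ge\langle a,x\rangle$, with equality on $G$. Also, $q$ is $2$-Lipschitz and constant on each doubled disc. So $\langle a,x\rangle-q(x)$ is $3$-Lipschitz, vanishes on $G$, and has gradient $a$ on the doubled discs.

Let $\omega$ be its convolution with a fixed smooth probability density supported in the unit disc. The derivative bounds follow. Since $r_j+1\le2r_j$, we have $\nabla\omega=a$ on the original discs.

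*Step 2: the support.* For $x\notin G$, choose $r$ with $m(x,r)>r/5$, and set $s_x:=5m(x,r)>r$. Then $m(x,s_x)\ge s_x/5$. Every atom has mass at least $2$, so (8) gives $10\le s_x\le12.5S$.

By the Vitali covering lemma, countably many disjoint closed discs with centers $x_i$ and radii $s_i:=s_{x_i}$ have fivefold enlargements that cover the complement of $G$. Each of these disjoint discs has positive mass, so it contains a point $c_i'\in\Lambda$. The support of $\omega$ lies within distance $1$ of the complement of $G$. It is therefore covered by the open discs with centers $c_i'$ and radii $7s_i$.

Consider the indices with $c_i'$ in a given segment of length $L'$. Their disjoint discs have diameter at most $25S\le L'$, so they meet $\Lambda$ only inside the tripled segment. That segment has mass at most $6S$. Hence $\sum s_i\le30S$ over these indices, and the new load is at most $210S$.

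Finally, $7s_i\le90S$, so $\omega$ vanishes at distance $90S$ or more from $\Lambda$. As $\omega$ is $3$-Lipschitz, $|\omega|\le270S$. ∎

*Proof of Theorem 3.* Let $\theta=\pi/(2N)$, so that $1/N\le\theta\le1$. For $k=0,\dots,N$, define
$$d_k=(\sin k\theta,\cos k\theta),\qquad n_k=(\cos k\theta,-\sin k\theta),\qquad A_kx=\big(\theta\langle d_k,x\rangle,\ \langle n_k,x\rangle\big).$$
Thus $d_0=(0,1)$ and $d_N=(1,0)$, and $A_k$ has singular values $\theta$ and $1$. Direct calculation gives
$$A_{k-1}A_k^{-1}=\begin{pmatrix}\cos\theta&-\theta\sin\theta\\ \sin\theta/\theta&\cos\theta\end{pmatrix},\qquad d_k-d_{k-1}=2\theta A_k^\top a,\qquad a:=\Big(\frac{1-\cos\theta}{2\theta^2},\frac{\sin\theta}{2\theta}\Big).$$
In particular, $\|A_{k-1}A_k^{-1}\|_2\le2$ and $\|a\|\le1$.

Call $\{x:\|A_k(x-x')\|<r\}$ the *$k$-ellipse* with center $x'$ and radius $r$. It lies inside the $(k-1)$-ellipse with the same center and radius $2r$. Define systems of $k$-ellipses and their loads as before, using the horizontal axis and segments of length $L$. Let
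$$S_k:=420^{N-k}\,1000^{-N}L.$$

*Construction.* We work backwards from $k=N$. Let $U_N$ be the union of the $N$-ellipses of radius $1$ centered on $Q\times\{0\}$. This system has load at most $S_N$.

Suppose that $k\ge1$ and that $U_k$ is the union of a system of $k$-ellipses of load at most $S_k$. The map $A_k$ turns the ellipses into discs. It turns horizontal segments of length $L$ into segments of a length $L'\ge\theta L$. Moreover,
$$100S_k\le0.42^NL\le L/N\le L'.$$
So Lemma 1 applies with the vector $a$ above. With the resulting $\omega$, set $\omega_k(x):=2\theta\,\omega(A_kx)$. Then
$$\nabla\omega_k=d_k-d_{k-1}\ \text{ on }U_k,\qquad|\omega_k|\le540S_k,\qquad\|\nabla^2\omega_k\|_2\le2C_1.$$
The support of $\omega_k$ is covered by $k$-ellipses of load at most $210S_k$. After doubling the radii, it is covered by $(k-1)$-ellipses of load at most $S_{k-1}$. Let $U_{k-1}$ be their union. Since $d_k\ne d_{k-1}$, we have
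$$U_k\subset\operatorname{supp}\omega_k\subset U_{k-1}.$$

Define $\psi(x):=x_2+\sum_{k=1}^N\omega_k(x)$ and $B:=2C_1$.

*Verification.* On $U_N$ the gradients telescope to $d_N=(1,0)$. Near any point outside $U_0$ we have $\psi=x_2$.

Near a point of $U_{k-1}\setminus U_k$, the terms with index above $k$ vanish, and the terms with index below $k$ are affine. At such a point $\nabla^2\psi=\nabla^2\omega_k$. With $\omega$ the function of stage $k$, we also have
$$\nabla\psi=d_{k-1}+\nabla\omega_k=d_k+A_k^\top y,\qquad y:=2\theta\big(\nabla\omega(A_kx)-a\big),\qquad\|y\|\le8\theta.$$
Hence $\|\nabla\psi\|^2=(1+\theta y_1)^2+y_2^2$. This differs from $1$ by at most $16\theta^2+64\theta^2\le200/N^2$, which proves property 1.

On $U_0$ we have $|x_2|\le S_0/\theta\le NS_0$, and $\sum_k|\omega_k|\le540S_0/419\le2S_0$. So $|\psi|\le(N+2)\,0.42^NL\le L$ on $U_0$. Properties 2 and 3 follow. ∎

## B Proof of Theorem 5

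Take $j=\lceil\log_2(10^4/\gamma^2)\rceil$ in Corollary 1. Since $\gamma\le1/8$, we have $j\le7\log_2(1/\gamma)$, and so $j\sqrt{2\epsilon}\le10^{-5}$. Therefore
$$|\rho(w,v)|\le10^{-4}\gamma^2\|v\|^2+10^{-5}\sqrt\lambda\,\|F(w)\|\,\|v\|.\tag{9}$$

Write $\ell_t=\ell(w_t)$, $g_t=\nabla\ell(w_t)$, $v_t=w_t-w_{t-1}$ and $\Delta_t=\xi_t-\xi_{t-1}$. Then $g_t=\beta v_t-v_{t+1}$ and $\|\Delta_t\|\le\|v_t\|$. Define the energy
$$E_t:=\ell_t+\beta\ell_{t-1}+\big(1-\tfrac\gamma4\big)\|v_t\|^2-\tfrac12\|\Delta_t\|^2.$$
Using $\ell_{t-1}\le2\ell_t+\|v_t\|^2$, we get
$$\ell_t+\tfrac14\|v_t\|^2\le E_t\le3\ell_t+2\|v_t\|^2,\qquad E_0\le2\ell_0.\tag{10}$$

We need two lemmas. The first says that motion dissipates energy. The second shows that enough motion occurs in every window of about $1/\gamma$ iterations.

**Lemma 2.** *For all $t\ge0$,*
$$E_{t+1}\le E_t-\frac\gamma2\|v_t\|^2+10^{-9}\frac\lambda\gamma E_t.$$

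*Proof.* Apply (4) at $w_t$ with the increments $v_{t+1}$ and $-v_t$:
$$\ell_{t+1}-\tfrac12\|\Delta_{t+1}\|^2=\ell_t+\langle g_t,v_{t+1}\rangle+\rho(w_t,v_{t+1}),$$
$$\ell_{t-1}-\tfrac12\|\Delta_t\|^2=\ell_t-\langle g_t,v_t\rangle+\rho(w_t,-v_t).$$
Subtract $\beta$ times the second identity from the first, and use $\langle g_t,v_{t+1}+\beta v_t\rangle=\beta^2\|v_t\|^2-\|v_{t+1}\|^2$. This gives
$$E_{t+1}-E_t=-\tfrac\gamma4\|v_{t+1}\|^2+\Big[\big(\beta^2-1+\tfrac\gamma4\big)\|v_t\|^2+\tfrac\gamma2\|\Delta_t\|^2\Big]+\rho(w_t,v_{t+1})-\beta\rho(w_t,-v_t).$$
Since $1-\beta^2\ge\frac32\gamma$, the bracket is at most $-\frac34\gamma\|v_t\|^2$. By (9) and the AM–GM inequality,
$$|\rho(w_t,v)|\le\tfrac\gamma4\|v\|^2+4\cdot10^{-10}\tfrac\lambda\gamma\ell_t.$$
Apply this to both remainders and use $\ell_t\le E_t$. ∎

Let $K$ be the largest power of two that is at most $1/(2\gamma)$, and let $s:=K^2\lambda$. Then $K\ge4$, $\frac14\le\gamma K\le\frac12$, and $s\le1$.

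**Lemma 3.** *For all $t_0\ge0$, we have $E_{t_0+K}\le(1-10^{-7}s)E_{t_0}$.*

*Proof.* Let $I=\{t_0,\dots,t_0+K-1\}$, $E=E_{t_0}$ and $V^2=\frac1K\sum_{t\in I}\|v_t\|^2$. Since $\lambda/\gamma\le4s/K$, Lemma 2 gives
$$E_{t'}\le2E_t\qquad\text{whenever }t\le t'\le t+K.\tag{11}$$
Summing Lemma 2 over $I$ then gives
$$E_{t_0+K}\le E-\tfrac18V^2+8\cdot10^{-9}sE.$$
The claim follows if $V^2\ge10^{-6}sE$, and it is immediate if $E_{t_0+K}\le E/2$. Suppose that neither holds. Then $E>0$, and by (11),
$$V\le10^{-3}\sqrt{sE},\qquad E/4\le E_t\le2E\quad(t\in I).$$
In particular, $\|\xi_t\|\le2\sqrt E$ on $I$. We derive a contradiction.

*A comparison point.* Let $w_b$ have the least loss among the iterates indexed by $I$. The field $x\mapsto-J(x)^\top H(x)^{-1}\xi_b$ is continuous and has norm at most $\sqrt{2/\lambda}\,\|\xi_b\|$. Along its integral curves, $F$ has derivative $-\xi_b$. Following it from $w_b$ for time $s$ gives a point $z$ with
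$$F(z)=(1-s)\xi_b,\qquad\|z-w_b\|\le2\sqrt2\,K\sqrt{sE}.$$
Also, $\|w_t-w_b\|\le\sum_{i\in I}\|v_i\|\le KV$ on $I$. Hence every $t\in I$ satisfies
$$\ell(z)\le(1-s)\ell_t,\qquad\|w_t-z\|\le R:=3K\sqrt{sE}.$$
By (4), it follows that
$$s\,\ell_t\le\langle g_t,w_t-z\rangle+|\rho(w_t,z-w_t)|.\tag{12}$$

*Summing over the window.* Choose $t_1$ in the first quarter of $I$ and $t_2$ in the last quarter with $\|v_{t_1}\|,\|v_{t_2}\|\le2V$. Such indices exist by the definition of $V$. All sums below run over $t_1\le t<t_2$, and they have between $K/2$ and $K$ terms.

By (10), the left side of (12) sums to at least
$$\frac s3\Big(\frac K2\cdot\frac E4-2KV^2\Big)\ge0.04\,KsE.$$

For the right side, let $P_t=\langle v_t,w_t-z\rangle$. Then $\langle g_t,w_t-z\rangle=\beta P_t-P_{t+1}+\|v_{t+1}\|^2$, so
$$\begin{aligned}\sum\langle g_t,w_t-z\rangle&=P_{t_1}-P_{t_2}-\gamma\sum P_t+\sum\|v_{t+1}\|^2\\&\le4VR+\gamma KVR+KV^2\le0.014\,KsE.\end{aligned}$$
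By (9),
$$\sum|\rho(w_t,z-w_t)|\le K\big(10^{-4}\gamma^2R^2+2\cdot10^{-5}\sqrt{\lambda E}\,R\big)\le0.001\,KsE.$$
Thus (12) gives $0.04\le0.015$, a contradiction. ∎

*Proof of Theorem 5.* By (10), (11) and Lemma 3,
$$\ell_t\le2E_{K\lfloor t/K\rfloor}\le4\ell_0\,e^{-10^{-7}s(t/K-1)}\le5\ell_0\,e^{-10^{-7}K\lambda t}.$$
Use $K\ge1/(4\gamma)$ and take square roots.

For the tuning (3), we have $\frac1{2\sqrt\kappa}\le\gamma\le\frac1{\sqrt\kappa}$. When $\kappa\ge64$, this gives $\gamma\le\frac18$ and $\log_2(1/\gamma)\le\log_2\kappa$. The last statement of the theorem follows. ∎

## C Proof of Theorems 6 and 7

Here $N$, $L$ and $\ell^\circ$ are as in (5).

*Proof of Theorem 6.* Run the method on the function $w\mapsto\frac12w[1]^2+w[2]/B$ on $\mathbb R^p$. This fixes points $w_0=0,w_1,\dots,w_T$. Let $Q=\{w_t[2]:0\le t\le T\}$. For a large enough $C$,
$$|Q|\le2\kappa e^{-C/\sqrt\epsilon}\le1000^{-N}L,$$
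so $Q$ is $(N,L)$-sparse.

Since $p\ge T+3$, there is a unit vector $u$ orthogonal to $w_1,\dots,w_T$ and to the first two coordinate axes. Compose the model of Theorem 4 with the map
$$w\mapsto\big(w[1],\,w[2],\,\langle u,w\rangle\big).$$
This linear map has orthonormal rows, so the composition lies in $\mathcal M(\kappa,\epsilon)$.

Each $w_t$ is sent into $\mathbb R\times Q\times\{0\}$. The gradient of the loss at $w_t$ therefore equals the gradient that the method received in the first run. By induction, the method produces the same iterates on the model. Theorem 4 then gives $\|\xi_t\|\ge0.9\|\xi_0\|$. ∎

**Remark:** The same proof covers methods that also receive all higher derivatives of $\ell$, because $\ell-\ell^\circ$ is locally constant at the iterates. By (7), it also covers loss values reported with an adversarial relative error of at most $\epsilon/9$.

*Proof of Theorem 7.* Run (1) on $\ell^\circ$ from the origin. The iterates are $w_t=(0,-y_t,0)$, where
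$$y_t-y_{t-1}=\frac\eta B\cdot\frac{1-\beta^t}{1-\beta}\ge\frac\eta{2B}\min\Big\{t,\frac1{1-\beta}\Big\}.$$
Let $M=2\cdot1000^N$. For a large enough $C$, the hypothesis implies
$$\frac\eta{1-\beta}\ge2BM,\qquad\frac{2BM}\eta+2\le\frac LM.$$

By the first inequality, every step with $t\ge2BM/\eta$ has length at least $M$. An interval of length $L$ therefore contains at most
$$\Big(\frac{2BM}\eta+1\Big)+\Big(\frac LM+1\Big)\le\frac{2L}M=1000^{-N}L$$
points of $Q:=\{-y_t:t\ge0\}$. So this infinite set is $(N,L)$-sparse.

On the model of Theorem 4, the method produces the same iterates for all time. Hence $\|\xi_t\|\ge0.9\|\xi_0\|$ for every $t$, and $\xi_0\ne0$ by (7). For the tuning (3), the minimum in the hypothesis is at least $\sqrt\kappa$, which gives the last statement. ∎

## D Proof of Corollary 2

*Upper bound.* Let
$$\gamma=\max\Big\{\frac1{2\sqrt\kappa},\ 2^{-10^{-6}/\sqrt\epsilon}\Big\}.$$
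If $\gamma\le\frac18$, Theorem 5 halves the residual in $O(\gamma\kappa)$ iterations. Otherwise take $\beta=0$. Theorem 1(a) then halves it in $O(\kappa)=O(\gamma\kappa)$ iterations.

*Lower bound.* Theorem 6 gives $T^*>\kappa e^{-C/\sqrt\epsilon}$. It remains to show $T^*\ge c\sqrt\kappa$.

Restarting an optimal method $j$ times reduces the residual by $2^{-j}$ in $jT^*$ iterations. Apply Theorem 1(b) to this restarted method. The model $F(w)=\Gamma^{1/2}(w-w_*)$ lies in $\mathcal M(\kappa,\epsilon)$, so
$$2^{-j}\ge\frac c{\sqrt\kappa}\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{jT^*}.$$
Take $j$th roots and let $j\to\infty$. This gives $\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^{T^*}\le\frac12$, and hence $T^*\ge c\sqrt\kappa$. ∎
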